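\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\title{Population Optimality of Nearest-Neighbor Asymmetry Clustering\\ via Split Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor asymmetry clustering (NAC) scores a binary partition by two
standardized edge counts. Chen and Lin showed that, at the population level, the
true partition maximizes the weighted statistic under symmetric enrichment and
the difference statistic under asymmetric enrichment. Their proof expands the
scores in the numbers of mislabeled points and optimizes the resulting functions
by differentiation, a product decomposition, and boundary checks. We give a
counting proof. Each centered statistic is a sum over pairs of points, or couples
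of pairs, that the candidate partition splits, and its variance is proportional
to the number of terms. A term vanishes unless the true partition splits the same
pairs, and all remaining terms have equal magnitude. Both parts of the theorem,
including uniqueness up to label switching, then follow from the inequality
$|S\cap S^*|\le\sqrt{|S|\,|S^*|}$ for finite sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Edge counts on a similarity graph are a standard tool for comparing
high-dimensional samples \citep{schilling,henze,chenfriedman,chenchensu}. When the
sample labels are unknown, the same counts can be maximized over labelings, which
yields methods for clustering \citep{chenlin} and community detection
\citep{linchen}. A basic requirement of such a method is that its objective, with
the sampling noise removed, be largest at the true labeling.

For NAC, this is the content of Theorem~3.1 of Chen and Lin \citep{chenlin}. The
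difficulty comes from standardization. Mislabeling points reduces the centered
edge count, but it can also unbalance the clusters and so reduce the null
standard deviation. One must show that the second effect never makes up for the
first.

Six points are enough to see why it does not. Let $k=2$, and let the
nearest-neighbor graph consist of two disjoint triangles, one on each true
cluster. As shown below, the centered weighted count is proportional to a sum of
four-point contrasts, here equal to $0$ or $\pm2$, and its variance is
proportional to the number of contrasts in the sum. Table~\ref{tab:example} lists
these numbers. The true partition has 36 terms, all equal to $2$. Another
partition has nonzero terms only at those of the 36 positions that it shares with
the true one. Its relative score is therefore at most the number of shared terms
divided by the geometric mean of the two totals.

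\begin{table}[h]
\centering
\caption{The weighted statistic on two disjoint triangles. The first row is the
true partition.}
\label{tab:example}
\begin{tabular}{crrrrr}
\toprule
Labeling & $R_w-\mu_w$ & Terms & Shared terms & Relative score & Bound\\
\midrule
111000 & $3.6$  & 36 & 36 & $1.000$  & $1.000$\\
111100 & $1.2$  & 24 & 12 & $0.408$  & $0.408$\\
110100 & $-0.4$ & 36 & 12 & $-0.111$ & $0.333$\\
100100 & $-0.8$ & 24 & 8  & $-0.272$ & $0.272$\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is to show that this observation proves the whole theorem, for
both statistics and all cluster sizes. We set out the population model
(Section~\ref{sec:model}), state the result (Section~\ref{sec:criterion}), and
note that it extends to block models (Section~\ref{sec:sbm}). The complete proof
is in Appendix~\ref{app:proof}.

\section{Nearest-neighbor patterns at the population level}
\label{sec:model}

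We work in the setting of \citep{chenlin}. There are $N$ observations, each
sending a directed edge to its $k$ nearest neighbors. A partition is a vector
$x\in\{0,1\}^N$. Its first cluster $\{i:x_i=1\}$ has size $m$ and its second has
size $n=N-m$. The true partition $x^*$ has sizes $m^*$ and $n^*$.

Let $p^*_{ab}$ be the probability that an edge leaving true cluster $a$ ends in
true cluster $b$, so that $p^*_{a1}+p^*_{a2}=1$. The departures from random
labeling are
\[
\eta_1=p^*_{11}-\frac{m^*-1}{N-1},\qquad
\eta_2=p^*_{22}-\frac{n^*-1}{N-1},
\]
and their signs define the three patterns of \citep{chenlin}:
\[
\begin{array}{ll}
\textbf{Pattern 1 (symmetric enrichment):} & \eta_1>0,\quad \eta_2>0,\\[2pt]
\textbf{Pattern 2 (asymmetric enrichment):} & \eta_1>0,\quad \eta_2<0,\\[2pt]
\textbf{Pattern 3 (asymmetric enrichment):} & \eta_1<0,\quad \eta_2>0.
\end{array}
\]
A true cluster consisting of one point has $\eta_a=0$ and fits none of the
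patterns, so we may assume $m^*,n^*\ge2$.

At the population level, the indicator of an edge from $i$ to $j\ne i$ is replaced
by its expectation $P_{ij}$. If $i$ and $j$ lie in true clusters $a$ and $b$, then
$P_{ij}=\theta_{ab}$, where
\[
\theta_{11}=\frac{kp^*_{11}}{m^*-1},\qquad
\theta_{12}=\frac{kp^*_{12}}{n^*},\qquad
\theta_{21}=\frac{kp^*_{21}}{m^*},\qquad
\theta_{22}=\frac{kp^*_{22}}{n^*-1}.
\]
The weights $P_{ij}$ add up to $kN$. The population within-cluster counts are
\begin{equation}
\label{eq:counts}
R_1(x)=\sum_{i\ne j}P_{ij}x_ix_j,\qquad
R_2(x)=\sum_{i\ne j}P_{ij}(1-x_i)(1-x_j).
\end{equation}
Grouping these sums by the true clusters of $i$ and $j$ gives, term by term, the
conditional expectations denoted by $\mathbb E_2R_1(x)$ and $\mathbb E_2R_2(x)$ in
\citep[Appendix~A]{chenlin}.

\section{The NAC statistics and split pairs}
\label{sec:criterion}

The difference and weighted counts, with their permutation means, are
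\begin{align*}
R_d&=R_1-R_2, & \mu_d&=k(m-n),\\
R_w&=\frac{(n-1)R_1+(m-1)R_2}{N-2}, &
\mu_w&=\frac{(m-1)(n-1)}{(N-1)(N-2)}\,kN.
\end{align*}
NAC standardizes them as
\begin{equation}
\label{eq:Z}
Z_d(x)=\frac{|R_d-\mu_d|}{\sqrt{v_d\,mn}},\qquad
Z_w(x)=\frac{R_w-\mu_w}{\sqrt{v_w\,mn(m-1)(n-1)}}.
\end{equation}
The denominators are the permutation standard deviations on the observed graph.
The constants $v_d$ and $v_w$ depend on that graph but not on $x$, and as in
\citep{chenlin} they stay fixed when the counts are replaced by
\eqref{eq:counts}. Each statistic is considered where it is defined, that is,
where its denominator is positive. These formulas are part of the definition of
NAC; for completeness, Appendix~\ref{app:moments} derives them.

The products under the square roots in \eqref{eq:Z} count simple objects. Say that
$x$ \emph{splits} an unordered pair $\{i,i'\}$ if $x_i\ne x_{i'}$, and let
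\begin{align*}
S_d(x)&=\{\text{pairs split by }x\},\\
S_w(x)&=\{(e,f): e,f\in S_d(x),\ e\cap f=\emptyset\}.
\end{align*}
Then $|S_d(x)|=mn$ and $|S_w(x)|=mn(m-1)(n-1)$. For $s\in\{d,w\}$, define the
overlap
\[
\rho_s(x)=\frac{|S_s(x)\cap S_s(x^*)|}{\sqrt{|S_s(x)|\,|S_s(x^*)|}}.
\]
This has the form of the Fowlkes--Mallows index \citep{fowlkes}, which uses pairs
placed in the same cluster.

The numerators in \eqref{eq:Z} are sums over the same two sets, of degree
differences and of four-point contrasts respectively. Representations of this kind
are known. The four-point contrast is the kernel of the unbiased estimator of
squared maximum mean discrepancy \citep{gretton}, an estimator that Song and Chen
\citep{songchen} relate to weighted within-sample sums. Wu et al.\ \citep{wu}
write the two centered counts in terms of centered degrees and doubly centered
weights. That centering is the U-centering of Sz\'ekely and Rizzo \citep{szekely},
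whose connection with two-sample contrasts is developed by Zhang \citep{zhang}.
The step added here is to compare two partitions through the terms that their sums
have in common.

\begin{theorem}[Population maximizers]
\label{thm:main}
Fix $k$. For $s\in\{d,w\}$ and every partition $x$ at which $Z_s$ is defined,
\begin{equation}
\label{eq:main}
|Z_s(x)|\le\rho_s(x)\,|Z_s(x^*)|,
\qquad\text{and}\qquad
\rho_s(x)<1\ \text{ unless } x\in\{x^*,1-x^*\}.
\end{equation}
Under Pattern 1, the maximizers of $Z_w$ are exactly $x^*$ and $1-x^*$. Under
Pattern 2 or Pattern 3, the maximizers of $Z_d$ are exactly $x^*$ and $1-x^*$.
\end{theorem}

The last two sentences are the theorem of Chen and Lin, and theirs is the only
earlier proof we know of. It expands both scores in the numbers $\Delta_1,\Delta_2$
of mislabeled points and factors the numerators. It then treats $Z_d$ through the
signs of two partial derivatives, writes the function governing $Z_w$ as a product
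of two monotone functions minus a remainder, and evaluates corner cases
separately. The proof in Appendix~\ref{app:proof} replaces all of these steps by
two double counts and one bound common to both statistics. The numbers
$\Delta_1,\Delta_2$ never appear, and there are no boundary cases.

\section{Extension to block models}
\label{sec:sbm}

The proof of \eqref{eq:main} uses only two properties of the weights: $P_{ij}$ is
determined by the true clusters of $i$ and $j$, and the total weight is $kN$. It
therefore applies to an arbitrary matrix $(\theta_{ab})$, with $k$ defined as the
total weight divided by $N$. The scores $Z_d(x^*)$ and $Z_w(x^*)$ are then
positive multiples of $|\delta_d|$ and $\delta_w$, where the constants of
Appendix~\ref{app:proof} take the values
\[
\delta_d=2(m^*-1)\theta_{11}-2(n^*-1)\theta_{22}-(m^*-n^*)(\theta_{12}+\theta_{21}),
\qquad
\delta_w=\theta_{11}-\theta_{12}-\theta_{21}+\theta_{22}.
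\]
Thus the true partition maximizes $Z_d$ if $\delta_d\ne0$, maximizes $Z_w$ if
$\delta_w>0$, and minimizes $Z_w$ if $\delta_w<0$. These are the conditions for the
stochastic block model in \citep[Theorem~2.3]{linchen}, which is deduced there
from the theorem of \citep{chenlin}.

\section{Conclusion}
\label{sec:conclusion}

Up to a constant, each NAC statistic is a sum divided by the square root of its
number of terms, and the true partition collects exactly the terms that carry
signal, all with the same sign. This accounts for population optimality under all
three patterns. Like the original theorem, the result concerns the population
objective and makes no claim about sampling error or the local search used to
optimize the observed criterion.

\begin{thebibliography}{99}

\bibitem{chenchensu}
H.~Chen, X.~Chen, and Y.~Su.
A weighted edge-count two-sample test for multivariate and object data.
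\emph{Journal of the American Statistical Association}, 113(523):1146--1155, 2018.

\bibitem{chenfriedman}
H.~Chen and J.~H. Friedman.
A new graph-based two-sample test for multivariate and object data.
\emph{Journal of the American Statistical Association}, 112(517):397--409, 2017.

\bibitem{chenlin}
H.~Chen and X.~Lin.
High-dimensional clustering via nearest-neighbor asymmetry.
arXiv:2305.00578, first posted 2023.

\bibitem{fowlkes}
E.~B. Fowlkes and C.~L. Mallows.
A method for comparing two hierarchical clusterings.
\emph{Journal of the American Statistical Association}, 78(383):553--569, 1983.

\bibitem{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{henze}
N.~Henze.
A multivariate two-sample test based on the number of nearest neighbor type
coincidences.
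\emph{The Annals of Statistics}, 16(2):772--783, 1988.

\bibitem{linchen}
X.~Lin and H.~Chen.
UBSea: A unified community detection framework.
arXiv:2310.04934, 2023.

\bibitem{schilling}
M.~F. Schilling.
Multivariate two-sample tests based on nearest neighbors.
\emph{Journal of the American Statistical Association}, 81(395):799--806, 1986.

\bibitem{songchen}
H.~Song and H.~Chen.
Generalized kernel two-sample tests.
arXiv:2011.06127, 2020.

\bibitem{szekely}
G.~J. Sz\'ekely and M.~L. Rizzo.
Partial distance correlation with methods for dissimilarities.
\emph{The Annals of Statistics}, 42(6):2382--2412, 2014.

\bibitem{wu}
C.~Wu, Z.~Cai, H.~Chen, and D.~Zhou.
Change-point detection with multiple similarity graphs.
arXiv:2612.01723, 2026.

\bibitem{zhang}
X.~Zhang.
U-centering as subset ANOVA: edge regression and higher-order theory.
arXiv:2608.01364, 2026.

\end{thebibliography}

\appendix

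\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Fix a partition $x$. In each pair split by $x$, let the unprimed letter denote the
point in the first cluster of $x$. Let $D_i=\sum_{j\ne i}(P_{ij}+P_{ji})$ be the
degree of $i$, and let $B=kN-R_1-R_2$ be the total weight between the two clusters
of $x$.

\paragraph{The numerators as sums.}
The degrees add up to $2R_1+B$ in the first cluster and to $2R_2+B$ in the second.
Hence
\begin{align}
T_d(x)&:=\sum_{\{i,i'\}\in S_d(x)}(D_i-D_{i'})\notag\\
&=n(2R_1+B)-m(2R_2+B)=N(R_d-\mu_d).
\label{eq:Td}
\end{align}
In the next sum, each weight inside the first cluster occurs $n(n-1)$ times, once
for each choice of $(i',j')$. Likewise each weight inside the second cluster
occurs $m(m-1)$ times. Each weight between the clusters occurs $(m-1)(n-1)$ times,
once for each choice of one further point from each cluster. Hence
\begin{align}
T_w(x)&:=\sum_{(\{i,i'\},\{j,j'\})\in S_w(x)}
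(P_{ij}-P_{ij'}-P_{i'j}+P_{i'j'})\notag\\
&=n(n-1)R_1+m(m-1)R_2-(m-1)(n-1)B\notag\\
&=(N-1)\{(n-1)R_1+(m-1)R_2\}-(m-1)(n-1)kN\notag\\
&=(N-1)(N-2)(R_w-\mu_w).
\label{eq:Tw}
\end{align}
So for both $s=d$ and $s=w$ we have $|Z_s(x)|=c_s|T_s(x)|/\sqrt{|S_s(x)|}$, where
$c_s>0$ does not depend on $x$.

\paragraph{Only shared terms contribute.}
Weights and degrees depend only on true clusters. If $x^*_i=x^*_{i'}$, then
$D_i=D_{i'}$, $P_{ij}=P_{i'j}$ and $P_{ij'}=P_{i'j'}$, so the term in
\eqref{eq:Td} or \eqref{eq:Tw} is zero. The term in \eqref{eq:Tw} cancels in the
same way if $x^*_j=x^*_{j'}$. Thus only terms indexed by $S_s(x)\cap S_s(x^*)$ can
be nonzero.

All terms of $T_s(x^*)$ have one common value, say $\delta_s$. A shared term of
$T_s(x)$ equals $\pm\delta_s$, since exchanging the primed and unprimed points of
a pair only reverses its sign. Therefore
$|Z_s(x^*)|=c_s|\delta_s|\sqrt{|S_s(x^*)|}$, and
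\[
|Z_s(x)|\le c_s|\delta_s|\,\frac{|S_s(x)\cap S_s(x^*)|}{\sqrt{|S_s(x)|}}
=\rho_s(x)\,|Z_s(x^*)|.
\]

The intersection of two different nonempty finite sets is no larger than either
and is smaller than at least one. So $\rho_s(x)<1$ unless $S_s(x)=S_s(x^*)$. This
equality forces $x\in\{x^*,1-x^*\}$: the split pairs determine a partition up to
label switching, and when both clusters have at least two points, the split pairs
are exactly the first components of the elements of $S_w$. This proves
\eqref{eq:main}.

\paragraph{The true score is positive.}
At $x=x^*$, the counts $R_1=km^*p^*_{11}$ and $R_2=kn^*p^*_{22}$ exceed their
permutation means by $km^*\eta_1$ and $kn^*\eta_2$, so
\[
R_d-\mu_d=k(m^*\eta_1-n^*\eta_2),\qquad
R_w-\mu_w=\frac{k\{(n^*-1)m^*\eta_1+(m^*-1)n^*\eta_2\}}{N-2}.
\]
Hence $Z_d(x^*)>0$ under Patterns 2 and 3, and $Z_w(x^*)>0$ under Pattern 1. In
each case \eqref{eq:main} gives $Z_s(x)<Z_s(x^*)$ for all
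$x\notin\{x^*,1-x^*\}$, while $Z_s(1-x^*)=Z_s(x^*)$ by \eqref{eq:Z}. \qed

\section{The permutation moments}
\label{app:moments}

This appendix confirms that \eqref{eq:Z} is the permutation standardization. Here
$P$ denotes the adjacency matrix of the observed graph, and $x$ is uniform among
the labelings with $m$ ones. A product of $r$ distinct coordinates of $x$ has mean
\[
\frac{m(m-1)\cdots(m-r+1)}{N(N-1)\cdots(N-r+1)},
\]
a polynomial of degree $r$ in $m$. In particular $R_1$ has mean $km(m-1)/(N-1)$,
and by symmetry $R_2$ has mean $kn(n-1)/(N-1)$. This gives $\mu_d$ and $\mu_w$.

For the variances, write
\[
m=\sum_i x_i,\qquad
R_d=\sum_{i\ne j}P_{ij}(x_i+x_j-1),\qquad
R_w=R_1-\frac{m-1}{N-2}R_d.
\]
Then $R_d-\mu_d$ and $R_w-\mu_w$ are polynomials in $x$ of degrees at most one and
two. Their mean squares are therefore polynomials in $m\in\{0,\ldots,N\}$ of
degrees at most two and four. Identities \eqref{eq:Td} and \eqref{eq:Tw} hold for
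every $x$ and all weights with total $kN$. The first sum is empty for
$m\in\{0,N\}$, and the second is empty for $m\in\{0,1,N-1,N\}$. The two variances
thus have these respective roots, so they are constant multiples of $mn$ and
$mn(m-1)(n-1)$.

\end{document}
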